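\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Decay Centrality and the Limits of Neighborhood Privacy for Asynchronous Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an attacker sees a fixed fraction of the transmissions, no gossip protocol can hide its source among all the nodes of a large network with a bounded pure differential privacy level. Jin, Huang and Dai proposed to hide it within a candidate set, such as a neighborhood, and evaluated one protocol under this metric. We determine, up to explicit factors, what the best protocol achieves on every network. The setting is asynchronous: the attacker sees the sender of each call with probability $\alpha$, and sees neither times nor headers. Protocols may know the topology and need not halt at the instant when all nodes are informed. Let $Z(\lambda)$ be one plus the largest decay centrality with parameter $e^{-\lambda}$, and let $\Delta$ be the maximum degree. To make all sources at distance at most $r$ indistinguishable at level $\epsilon\le1$, the condition $\alpha Z(\epsilon/r)\le e$ is necessary, and $\alpha\Delta\ln(16/\epsilon)Z(\epsilon/3r)\le c$ is sufficient, where $c$ is an absolute constant. On large $s$-dimensional grids, the optimal level for adjacent sources is therefore $\alpha^{1/s}$ up to a logarithmic factor, whereas random walk gossip attains only order $1/\ln(1/\alpha)$ for $s=2$ and order one for $s\ge3$. For every family of bounded degree, we identify the limit of the optimal level as $\alpha\to0$. It is zero if and only if the family has subexponential growth. Our protocol takes the worst-case expected time of standard gossip plus a delay that, on grids, does not depend on the network size.
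\end{abstract}

\section{Introduction}
\noindent A person who releases sensitive information is rarely suspected together with the whole world. The suspects are usually the people in one office, or the devices in one district, and the source needs to be indistinguishable from them. Gossip protocols, in which informed nodes repeatedly call random neighbors, are natural candidates for this task, since they blur the origin of a message while spreading it.

Early work on hiding the source considered particular topologies and estimators \cite{fanti}. Bellet, Guerraoui and Hendrikx \cite{bellet} introduced differential privacy as a measure of source anonymity and found its optimal value on complete graphs. Guerraoui et al.\ \cite{guerraoui} proved lower bounds for all graphs and guarantees for expanders. In both works the attacker controls $f$ curious nodes, and the pure privacy level $\epsilon$ is at least about $\ln f$. Jin, Huang and Dai \cite{jin} studied general networks of $n$ nodes and an attacker who detects each call with probability $\alpha$. They showed that $e^\epsilon\ge\alpha(n-1)/(1-\alpha)$. In each of these models, the guarantee against an attacker of fixed relative strength disappears as the network grows.

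As a relaxation, \cite{jin} introduced differential privacy \emph{within a candidate set}, and computed it for private gossip, which is a single random walk. The experiments there show a reversal: random regular graphs protect the source better than geometric graphs under the global metric, and worse within a neighborhood. To our knowledge, the limits of the relaxed metric have not been determined. Can a protocol give a small $\epsilon$ on an arbitrarily large network? Which property of the network decides this? Must such a protocol be as slow as a random walk?

We answer these questions for pure differential privacy under the asynchronous threat model of \cite{jin}. Our algorithm uses only calls to uniformly random neighbors. It assumes that the source knows the topology and that the attacker cannot read message headers, and it does not halt at the instant when the last node is informed. The contributions are the following.
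\begin{enumerate}
\item For every network, radius $r$ and level $\epsilon\le1$, the largest tolerable $\alpha$ is characterized by decay centrality. The upper and lower bounds differ by a factor $O(\Delta\ln(16/\epsilon))$, where $\Delta$ is the maximum degree, and a factor $3$ in the radius (Theorem~\ref{main}).
\item The algorithm, \emph{waypoint gossip}, reduces gossip to the release of one randomized node. If $\alpha$ is below an explicit threshold, the entire view of the attacker can be simulated from that node with exponentially small relative error (Theorem~\ref{reduction}).
\item On large bounded-degree networks whose balls have volume of order $t^s$, the optimal level for adjacent sources lies between the orders $\alpha^{1/s}$ and $(\alpha\ln(1/\alpha))^{1/s}$ (Corollary~\ref{poly}). On large two-dimensional tori, waypoint gossip tolerates $\alpha$ of order $\epsilon^2/\ln(1/\epsilon)$, while private gossip needs $\alpha\le e^{-\Omega(1/\epsilon)}$.
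\item For every bounded-degree family, the optimal level as $\alpha\to0$ equals the best level at which a single node can be released with bounded mean error. It lies between $h$ and $2h$, where $h$ is the exponential growth rate, and neither constant can be improved (Theorem~\ref{limit}).
\item Privacy adds at most a delay, bounded in terms of decay centrality, to the spreading time of standard gossip (Theorem~\ref{speed}).
\end{enumerate}

Several ingredients come from earlier work. Privacy that degrades with distance is metric differential privacy \cite{chatz,andres}. We draw waypoints from the exponential mechanism \cite{mcsherry} in its form for graphs \cite{takagi}. The link between metric entropy and the accuracy of a single private release is studied in \cite{bsv}. Our converse is the standard packing argument \cite{hardt}, applied to the first-observation events of \cite{bellet,jin}. Moving a message before releasing it is the idea of Crowds \cite{crowds}, phantom routing \cite{kamat} and Dandelion \cite{dandelion}. Signed measures that almost vanish under random erasures appear in population recovery \cite{moitra,psw}. The new difficulty is that the journey to a waypoint is itself observed, and it points back to the source. Our main step is to cancel this evidence by a signed correction to the law of the itinerary, while keeping that law nonnegative.

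Section~\ref{model} gives the model. Section~\ref{general} treats general networks, and Section~\ref{large} derives the consequences for large networks. Section~\ref{tradeoff} bounds the spreading time, and Section~\ref{conclusion} concludes. The proofs are in the appendices.

\section{System Model}\label{model}
\subsection{Gossip Protocol}
\noindent The network is a connected graph $G=(V,E)$ with $n\ge2$ nodes. We write $d_x$ for the degree of $x$, $\Delta$ for the maximum degree, $d(x,y)$ for the distance, $D_G$ for the diameter, and $N_t(x)$ for the set of nodes within distance $t$ of $x$.

Initially only the source is informed. In a \emph{call}, an informed node sends the message to a uniformly random neighbor, and it knows which neighbor was drawn. A \emph{gossip protocol} is any randomized rule for choosing the successive callers that informs every node almost surely. The rule may depend on $G$, on $\alpha$ and on the past, and messages may carry headers. Two protocols from \cite{bellet,jin} serve as references.
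\begin{enumerate}
\item Standard gossip: a node keeps calling from the moment it is reached. The run ends when it has reached all nodes.
\item Private gossip: only the receiver of the latest call is active, so that the callers form a simple random walk.
\end{enumerate}
We do not force a protocol to halt at the instant when the last node is informed, an event that the nodes cannot in general detect. Our converse holds with or without such a rule, while our algorithm uses this freedom. Private gossip is treated as a walk that is never stopped, for which the Markov chain analysis of \cite{jin} is exact.

\subsection{Time Model}
\noindent Each node has an independent Poisson clock of rate one, and an active node calls when its clock ticks. We do not consider the synchronous setting of \cite{jin}. There a call observed in round zero identifies the source, so no pure guarantee is possible.

\subsection{Threat Model}
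\noindent As in \cite{jin}, each call is detected independently with probability $\alpha\in(0,1]$, and the nodes do not learn which calls were detected. The \emph{view} of the attacker is the sequence of senders of the detected calls, in their order. It contains no times, receivers or headers. The attacker knows $G$ and the protocol. The law of the view when the source is $x$ is denoted by $p^{(x)}$.

\subsection{Privacy Model}
\begin{Definition}
Let $r\ge1$ be an integer. A protocol is $(\epsilon,r)$-private if
\begin{equation}
p^{(x)}(S)\le e^\epsilon p^{(x')}(S)
\end{equation}
for every event $S$ and all nodes $x,x'$ with $d(x,x')\le r$.
\end{Definition}
This is $(\epsilon,0)$-differential privacy within every candidate set of diameter at most $r$, in the sense of \cite[Definition~3]{jin}. The case $r=2$ covers the one-hop neighborhoods simulated there, and $r=D_G$ is the global notion.

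\begin{Definition}
The optimal level $\epsilon^*_r(G,\alpha)$ is the infimum of the $\epsilon$, and the detection threshold $\alpha^*_r(G,\epsilon)$ is the supremum of the $\alpha$, for which an $(\epsilon,r)$-private gossip protocol exists on $G$.
\end{Definition}

\begin{Remark}\label{monotone}
A view at a smaller detection probability is obtained from a view at a larger one by further independent deletions. Hence a guarantee at $\alpha$ also holds at every smaller value. Moreover, by Bayes' formula, an $(\epsilon,r)$-private protocol has prediction uncertainty \cite[Definition~4]{jin} at least $e^{-\epsilon}(|\mathcal Q|-1)$ within each candidate set $\mathcal Q$ of diameter at most $r$. The largest possible value is $|\mathcal Q|-1$.
\end{Remark}

\section{Neighborhood Privacy in General Networks}\label{general}
\noindent The decay centrality of $x$ is $C_\beta(x)=\sum_{y\ne x}\beta^{d(x,y)}$ \cite{jackson}. For $\lambda\ge0$, put
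\begin{equation}
Z_x(\lambda)=1+C_{e^{-\lambda}}(x)=\sum_{y\in V}e^{-\lambda d(x,y)},
\end{equation}
and $Z(\lambda)=\max_xZ_x(\lambda)$. The following is our main result.

\begin{Theorem}\label{main}
Let $G$ be any connected network, $r\ge1$, $0<\epsilon\le1$ and $L=\lceil\ln(16/\epsilon)\rceil$. Then
\begin{equation}\label{eqmain}
\frac{1}{1024\,\Delta L\,Z\big(\frac{\epsilon}{3r}\big)}\ \le\ \alpha^*_r(G,\epsilon)\ \le\ \frac{e}{Z\big(\frac{\epsilon}{r}\big)}.
\end{equation}
A single protocol is $(\epsilon,r)$-private for all $\alpha$ up to and including the left-hand side.
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{Amain}, which combines Lemma~\ref{converse} and Theorem~\ref{reduction} below.
\end{IEEEproof}

\begin{Remark}
In \cite{jin}, the \emph{smallest} decay centrality, with parameter $1-\alpha$, bounds the prediction uncertainty, and a large value is favorable. Here the \emph{largest} one matters, its parameter is set by the privacy target, and a large value is harmful. Roughly, a source has a limited amount of probability with which to imitate other nodes, and each node that it must imitate costs $\alpha$.
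\end{Remark}

\subsection{General Gossip Protocols}
\begin{Lemma}\label{converse}
If a gossip protocol is $(\epsilon,r)$-private for some $\epsilon\ge0$, then
\begin{equation}
\alpha Z(\epsilon/r)\le e^{\epsilon(1-1/r)}.
\end{equation}
\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{Aconverse}.
\end{IEEEproof}
The proof looks only at the first detected sender. The rest of this section shows that a suitable protocol makes all later observations nearly useless.

\subsection{Waypoint Gossip Algorithm}
\noindent Number the edges and give the $i$-th edge length $1+2^{-i}$. The path of least length from $x$ to $y$ is then unique and is a shortest path of $G$. We call it the \emph{route}. By uniqueness, every segment of a route is a route. Let $[x,y)$ be the ordered list of nodes on the route from $x$ to $y$, with $y$ omitted. It is empty if $x=y$.

Let $K$ be a stochastic matrix on $V$ with positive entries, from which waypoints will be drawn.
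\begin{Definition}
A number $B$ is a \emph{stopover bound} for $K$ if
\begin{equation}\label{stopover}
K(x,y)\le B\,K(x,a)K(a,y)
\end{equation}
for all $x,y\in V$ and $a\in[x,y)$.
\end{Definition}
Thus a node that only relays the message could plausibly have been a waypoint. Taking $a=x$ shows that $B\ge1$.

The next lemma writes ``minus one call'' as a signed combination of nonnegative numbers of calls, up to an error that is very small after deletions.

\begin{Lemma}\label{extrap}
Let $L\ge1$ be an integer, $0<\alpha\le1/(128L)$ and $M=\lfloor L/(32\alpha)\rfloor$. There are real numbers $\tau(0),\dots,\tau(M)$, not all zero, with $\sum_k\tau(k)=0$ and $\|\tau\|_1\le128\alpha L$, such that the Taylor coefficients at $u=0$ of
\begin{equation}\label{defF}
F(u)=\sum_{k=0}^M\tau(k)(1-\alpha+\alpha u)^k-\frac1{1-\alpha+\alpha u}+1
\end{equation}
satisfy $|F_j|\le128\alpha Le^{-L}2^{-j}$ for all $j\ge0$.
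\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{Aextrap}.
\end{IEEEproof}

Fix $K$, a stopover bound $B$ and an integer $L\ge1$, and put
\begin{equation}
\alpha_0=\frac1{1024\,\Delta BL}.
\end{equation}
Take $\tau$ from Lemma~\ref{extrap} at $\alpha=\alpha_0$, with $\tau(k)=0$ for $k>M$. Define a probability distribution on $k\ge0$ by
\begin{equation}\label{defnu}
\nu(k)=\frac{|\tau(k)|}{2\|\tau\|_1}+\frac{\alpha_0}{2(1+\alpha_0)^{k+1}}.
\end{equation}

An \emph{itinerary} is a list $\omega=(y_1,k_1,\dots,y_m,k_m)$ with $m\ge1$. It instructs a token to visit the waypoints $y_1,\dots,y_m$ and to make $k_i$ dummy calls at $y_i$. For the source $y_0=x$, the \emph{base law} of the itinerary is
\begin{equation}
\pi_x(\omega)=2^{-m}\prod_{i=1}^mK(y_{i-1},y_i)\,\nu(k_i).
\end{equation}
Call an index $j\in\{1,\dots,m-1\}$ \emph{aligned} if $y_1,\dots,y_j$ are distinct nodes that occur in this order in $[x,y_{j+1})$. For aligned $j$ let
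\begin{equation}
c_j(\omega)=\frac{2^jK(x,y_{j+1})}{\prod_{i=1}^{j+1}K(y_{i-1},y_i)},
\end{equation}
and define the weight
\begin{equation}\label{weight}
w_x(\omega)=1+\sum_{j\text{ aligned}}c_j(\omega)\prod_{i=1}^j\frac{d_{y_i}\tau(k_i)}{\nu(k_i)}.
\end{equation}

\begin{Lemma}\label{valid}
We have $0<w_x(\omega)<2$ for all $\omega$, and $\sum_\omega\pi_x(\omega)w_x(\omega)=1$.
\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{Avalid}.
\end{IEEEproof}

Algorithm~\ref{alg} therefore draws its itinerary from the law $\pi_xw_x$, after two trials on average. The header carries the token, the remaining itinerary and a bit that marks the final phase. Before that phase, a node that receives the message without the token stays silent.

\begin{algorithm}[t]
\caption{Waypoint Gossip}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the network $G$, the parameters $K,B,L$, and the source $y_0=x$, which holds the token.
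\STATE The source draws $\omega$ from $\pi_x$ and accepts it with probability $w_x(\omega)/2$, repeating until it accepts.
\FOR{$i=1,\dots,m$}
\STATE In turn, each node of $[y_{i-1},y_i)$ calls until it contacts its successor on the route, and passes on the token.
\STATE Node $y_i$ makes $k_i$ dummy calls and keeps the token.
\ENDFOR
\STATE Node $y_m$ starts a fresh run of standard gossip, in which only messages of this final phase activate a node.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{reduction}
Let $K$ be a positive stochastic matrix with stopover bound $B$, let $L\ge1$ be an integer, and let $\alpha\le1/(1024\Delta BL)$. There are probability laws $Q_y$, $y\in V$, such that the view of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eqred}
\Big|p^{(x)}(S)-\sum_yK(x,y)Q_y(S)\Big|\le\frac2{e^{L}}\sum_yK(x,y)Q_y(S)
\end{equation}
for every source $x$ and every event $S$. If $L\ge3$, then for all $x,x'$ and $S$,
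\begin{equation}\label{eqratio}
p^{(x)}(S)\le\exp(5e^{-L})\max_y\frac{K(x,y)}{K(x',y)}\;p^{(x')}(S).
\end{equation}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{Ared}.
\end{IEEEproof}

\begin{Remark}
The laws $Q_y$ do not depend on the source. So the attacker learns essentially no more than it would from one sample of $K(x,\cdot)$. The error in (\ref{eqred}) is relative, and it covers even the rare views in which the whole first route is detected. The weight (\ref{weight}) achieves this as follows. Relaying makes the nodes on the first route slightly too visible. The source compensates by changing the probabilities of itineraries that stop at those same nodes and then continue along the same route. Condition (\ref{stopover}) ensures that these itineraries have enough probability to absorb the change.
\end{Remark}

\begin{Remark}
The factor $\Delta$ arises only because a node needs $d_a$ calls on average to reach a prescribed neighbor. If callers may choose their receivers, the same proofs apply with $d_a$ and $\Delta$ replaced by $1$. Lemma~\ref{converse} is unchanged, so Theorem~\ref{main} then holds without the factor $\Delta$. The numerical constants have not been optimized.
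\end{Remark}

\section{Neighborhood Privacy in Large Networks}\label{large}
\subsection{Networks of Polynomial Growth}
\noindent We say that $G$ has \emph{dimension} $s\ge1$, with constants $b_1,b_2>0$, if
\begin{equation}\label{growth}
b_1t^s\le|N_t(x)|\le b_2t^s\quad(x\in V,\ 1\le t\le D_G).
\end{equation}
The $s$-dimensional grids and tori with equal sides satisfy this with constants that depend only on $s$.

\begin{Corollary}\label{poly}
Let $G$ satisfy (\ref{growth}). There are $c,C>0$, depending only on $s,b_1,b_2$ and $\Delta$, such that the following hold. If $0<\epsilon\le1$ and $r/\epsilon\le D_G$, then
\begin{equation}\label{polyalpha}
\frac{c\,(\epsilon/r)^s}{\ln(16/\epsilon)}\le\alpha_r^*(G,\epsilon)\le C(\epsilon/r)^s.
\end{equation}
If $C/n\le\alpha\le c$, then
\begin{equation}\label{polyeps}
c\,\alpha^{1/s}\le\epsilon_1^*(G,\alpha)\le C\big(\alpha\ln(1/\alpha)\big)^{1/s}.
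\end{equation}
\end{Corollary}
\begin{IEEEproof}
See Appendix~\ref{Apoly}.
\end{IEEEproof}

\begin{table}[t]
\centering
\caption{Order of the privacy level for adjacent sources on the $s$-dimensional torus, as $n\to\infty$ and then $\alpha\to0$}\label{tab}
\begin{tabular}{cccc}
\toprule
$s$ & Private gossip & Waypoint gossip & Any protocol\\
 & (exact order) & (upper bound) & (lower bound)\\
\midrule
$1$ & $\sqrt\alpha$ & $\alpha\ln(1/\alpha)$ & $\alpha$\\
$2$ & $1/\ln(1/\alpha)$ & $\sqrt{\alpha\ln(1/\alpha)}$ & $\sqrt\alpha$\\
$\ge3$ & $1$ & $(\alpha\ln(1/\alpha))^{1/s}$ & $\alpha^{1/s}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{Remark}
For fixed $\epsilon$, the bounds (\ref{polyalpha}) match up to constants. The largest neighborhoods in which all sources can hide then contain $\Theta(1/\alpha)$ nodes, however large the network is. Table~\ref{tab} compares (\ref{polyeps}) with private gossip, whose column is derived in Appendix~\ref{Apoly}. A random walk imitates a neighbor only by visiting it. In dimension three and above, it fails to do so with probability bounded away from zero, even against a very weak attacker.
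\end{Remark}

\subsection{General Families of Bounded Degree}
\noindent Let $\mathcal G$ be a family of networks with a common degree bound. Its \emph{residual level}
\begin{equation}
\epsilon^*(\mathcal G)=\lim_{\alpha\to0}\ \sup_{G\in\mathcal G}\epsilon_1^*(G,\alpha)
\end{equation}
is the privacy loss that remains against arbitrarily weak attackers. The limit exists by Remark~\ref{monotone}. Let $v(t)$ be the largest size of a ball of radius $t$ in any $G\in\mathcal G$. Since $v$ is submultiplicative on the integers, the \emph{growth rate} $h(\mathcal G)=\lim_{t\to\infty}t^{-1}\ln v(t)$ exists.

We compare gossip with the easier task of publishing a single node near the source, with no communication to observe.
\begin{Definition}\label{release}
The \emph{release level} $\lambda^*(\mathcal G)$ is the infimum of the $\lambda>0$ with the following property. There is $b<\infty$ such that every $G\in\mathcal G$ has a stochastic matrix $K$ with
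\begin{equation}\label{eqrelease}
K(x,y)\le e^\lambda K(x',y),\qquad\sum_zK(x,z)d(x,z)\le b
\end{equation}
for all adjacent $x,x'$ and all $y$.
\end{Definition}

\begin{Theorem}\label{limit}
For every family $\mathcal G$ of bounded degree,
\begin{equation}
h(\mathcal G)\le\epsilon^*(\mathcal G)=\lambda^*(\mathcal G)\le2h(\mathcal G).
\end{equation}
In particular, $\epsilon^*(\mathcal G)=0$ if and only if $h(\mathcal G)=0$. Moreover:
\begin{enumerate}
\item If the networks are vertex-transitive, then $\epsilon^*(\mathcal G)=h(\mathcal G)$.
\item For a sequence of $\Delta$-regular networks with $\Delta\ge3$ and girth tending to infinity, $\epsilon^*(\mathcal G)=h(\mathcal G)=\ln(\Delta-1)$.
\item The factor $2$ cannot be replaced by a smaller absolute constant.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{Alimit}.
\end{IEEEproof}

\begin{Remark}
Suppose that some ball of integer radius $t\ge1/\alpha$ looks like a ball of the $\Delta$-regular tree, with $\Delta\ge3$. Then $Z(\ln(\Delta-1))\ge t+1$, and Lemma~\ref{converse} gives $\epsilon_1^*\ge\ln(\Delta-1)$. For fixed $\alpha$, a random $\Delta$-regular graph contains such a ball with probability tending to one as $n\to\infty$ \cite{wormald}. So no protocol gives strong neighborhood privacy on large random regular graphs, while networks of bounded degree and dimension admit it. This is a protocol-independent counterpart of the reversal observed numerically in \cite{jin}.
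\end{Remark}

\section{Privacy-Spreading Tradeoff}\label{tradeoff}
\noindent Let $T_G$ be the expected spreading time of asynchronous standard gossip on $G$, maximized over the source.

\begin{Theorem}\label{speed}
From every source, Algorithm~\ref{alg} makes at most $3L/\alpha_0$ calls in expectation before its final phase. Its expected spreading time is at most $T_G+3L/\alpha_0$. For the protocol of Theorem~\ref{main}, this bound equals
\begin{equation}
T_G+3072\,\Delta\,\lceil\ln(16/\epsilon)\rceil^2\,Z\Big(\frac\epsilon{3r}\Big).
\end{equation}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{Aspeed}.
\end{IEEEproof}

\begin{Remark}
On any bounded-degree family of subexponential growth, the added delay is bounded independently of $n$. Under (\ref{growth}) it is $O((r/\epsilon)^s\ln^2(16/\epsilon))$. In contrast, private gossip needs the cover time of the network, which is at least $n-1$. We do not claim that the added delay is optimal.
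\end{Remark}

\section{Conclusions and Future Works}\label{conclusion}
\noindent Against an attacker who samples the senders of asynchronous gossip, neighborhood privacy is governed by decay centrality, up to the factors in Theorem~\ref{main}. For bounded degree, an arbitrarily small pure privacy level is attainable against a sufficiently weak attacker, uniformly in the network size, exactly when the growth is subexponential. It then costs only a bounded additional delay.

We do not know whether the logarithm in (\ref{polyeps}) is needed, or how much of the factor $\Delta$ in (\ref{eqmain}) can be removed when receivers are random. It also remains open to obtain comparable guarantees without knowledge of the topology, or against attackers who see times or control some of the nodes.

\appendices
\section{Proof of Lemma~\ref{converse}}\label{Aconverse}
\begin{IEEEproof}
Let $S_y$ be the event that the view begins with $y$. These events are disjoint. The first call is made by the source, so $p^{(y)}(S_y)\ge\alpha$. Any node $x$ is joined to $y$ by $\lceil d(x,y)/r\rceil\le d(x,y)/r+1-1/r$ steps of length at most $r$. Applying the privacy inequality at each step gives
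\[
p^{(x)}(S_y)\ge\alpha e^{-\epsilon(1-1/r)}e^{-\epsilon d(x,y)/r}.
\]
The left-hand sides sum to at most $1$ over $y$. Maximizing over $x$ proves the lemma.
\end{IEEEproof}

\section{Proof of Lemma~\ref{extrap}}\label{Aextrap}
\begin{IEEEproof}
We use Markov's inequality for polynomials \cite{borwein}: a real polynomial $g$ of degree at most $L$ satisfies $\max_I|g'|\le(2L^2/|I|)\max_I|g|$ on any compact interval $I$. Take $I=[-1,M]$. We have $M\ge4L^2$ and
\[
\theta:=\frac{2L^2}{M+1}\le64\alpha L\le\frac12.
\]
Let $H=\max_I|g|$ and $H_0=\max_{k\in\{0,\dots,M\}}|g(k)|$. Every point of $I$ is within distance $1$ of $\{0,\dots,M\}$. So $H\le H_0+\theta H$, and $H\le2H_0$. Therefore
\[
|g(-1)-g(0)|\le\theta H\le128\alpha L\,H_0.
\]
By the Hahn--Banach theorem in $(\mathbb R^{M+1},\|\cdot\|_\infty)$, there is $\tau$ with $\|\tau\|_1\le128\alpha L$ and
\begin{equation}\label{repro}
\sum_{k=0}^M\tau(k)g(k)=g(-1)-g(0)\qquad(\deg g\le L).
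\end{equation}
Such a $\tau$ can be found by linear programming. By linearity, (\ref{repro}) also holds for complex polynomials. The choices $g=1$ and $g(t)=t$ show that $\sum_k\tau(k)=0$ and $\tau\ne0$.

Now let $u\in\mathbb C$ with $|u|\le2$, and put $z=1-\alpha+\alpha u$. Then $|z-1|\le3\alpha$. The principal logarithm $\zeta=\log z$ satisfies $|\zeta|\le3\alpha/(1-3\alpha)\le4\alpha$, so $|\zeta|M\le L/8$. Write $z^t=e^{\zeta t}$ as its Taylor polynomial of degree $L$ in $t$ plus a remainder $\varphi(t)$. For $0\le t\le M$, the bounds $j!\ge(j/e)^j$ and $e^2<8$ give
\[
|\varphi(t)|\le\sum_{j>L}\frac{(L/8)^j}{j!}\le\sum_{j>L}\Big(\frac e8\Big)^j\le\frac23e^{-L}.
\]
At $t=-1$, each term of the first series gains a factor at most $1/M$. So $|\varphi(-1)|\le\frac23e^{-L}/M$, where $1/M\le2/(M+1)\le64\alpha L$. Also $\varphi(0)=0$.

By (\ref{repro}), the Taylor polynomial contributes nothing to (\ref{defF}). Hence $F(u)=\sum_k\tau(k)\varphi(k)-\varphi(-1)$, and
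\[
|F(u)|\le\tfrac23e^{-L}(128+64)\alpha L=128\alpha Le^{-L}.
\]
The function $F$ is analytic in a neighborhood of the disc $|u|\le2$. Cauchy's estimate on its boundary completes the proof.
\end{IEEEproof}

\section{Proof of Lemma~\ref{valid}}\label{Avalid}
\begin{IEEEproof}
We prove a slightly more general bound, which is used again in Appendix~\ref{Ared}. Let $f_a(k)$, for $a\in V$ and $k\ge0$, be real numbers with
\begin{equation}\label{fbound}
|f_a(k)|\le\frac{\nu(k)}{4B}.
\end{equation}
Let $w_x^f$ be the weight (\ref{weight}) with $f_{y_i}(k_i)$ in place of $d_{y_i}\tau(k_i)$.

Suppose that $j$ is aligned. Since segments of routes are routes, $y_i\in[y_{i-1},y_{j+1})$ for $1\le i\le j$. Applying (\ref{stopover}) $j$ times gives
\[
K(x,y_{j+1})\le B^j\prod_{i=1}^{j+1}K(y_{i-1},y_i),
\]
that is, $c_j\le(2B)^j$. The term of index $j$ in $w_x^f$ thus has absolute value at most $2^{-j}$. There are finitely many terms, so
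\begin{equation}\label{wbound}
0<w_x^f(\omega)<2.
\end{equation}
The choice $f_a(k)=d_a\tau(k)$ satisfies (\ref{fbound}), since (\ref{defnu}) gives
\[
d_a|\tau(k)|\le2\Delta\|\tau\|_1\nu(k)\le256\alpha_0\Delta L\,\nu(k)=\frac{\nu(k)}{4B}.
\]
This proves the first claim.

For the second, note that neither alignment nor $c_j$ depends on the $k_i$. After multiplication by $\pi_x(\omega)$, each term of index $j\ge1$ depends on $k_1$ only through the factor $\tau(k_1)$, which sums to zero. All sums converge absolutely. So $\sum_\omega\pi_xw_x=\sum_\omega\pi_x=1$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{reduction}}\label{Ared}
\begin{IEEEproof}
It suffices to prove (\ref{eqred}) at $\alpha=\alpha_0$. For smaller $\alpha$, we apply the same further deletions to $p^{(x)}$ and to each $Q_y$.

\emph{Step 1: notation.} We work with finite signed measures on finite words over $V$. Their product is convolution under concatenation, and the unit $1$ is the point mass at the empty word. Inequalities and absolute values are taken word by word, so $|\phi\psi|\le|\phi||\psi|$. Let $\mathsf T$ be the linear map that keeps each letter independently with probability $\alpha$. It preserves inequalities and satisfies $\mathsf T(\phi\psi)=(\mathsf T\phi)(\mathsf T\psi)$.

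Write $a^k$ for the point mass at the word of $k$ copies of $a$, and put
\begin{gather*}
\mu_a=\sum_{k\ge1}\frac1{d_a}\Big(1-\frac1{d_a}\Big)^{k-1}a^k,\\
\nu_a=\sum_{k\ge0}\nu(k)a^k,\qquad\tau_a=d_a\sum_{k\ge0}\tau(k)a^k.
\end{gather*}
Thus $\mu_a$ is the law of the calls that $a$ makes to pass on the token. For a family $(\phi_a)_{a\in V}$, let $\phi_{[x,y)}$ be the product of the $\phi_a$ along $[x,y)$, in order. For $x\ne y$, let $\phi_{(x,y)}$ be the same product without its first factor.

Let $\Gamma_y$ be the law of the word of callers in standard gossip started at $y$. Given the itinerary $\omega$, the word of all callers has law
\[
\Lambda_x(\omega)=\mu_{[x,y_1)}\,y_1^{k_1}\cdots\mu_{[y_{m-1},y_m)}\,y_m^{k_m}\,\Gamma_{y_m}.
\]
Define the probability measures
\[
W_x=\sum_\omega\pi_x(\omega)\Lambda_x(\omega),\qquad R_y=\tfrac12\nu_y(\Gamma_y+W_y).
\]
Under the base law, $R_y$ describes the calls made after the token arrives at a waypoint $y$. It does not depend on the source, and
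\begin{equation}\label{restart}
\nu_yW_y\le2R_y.
\end{equation}
We set $Q_y=\mathsf TR_y$.

\emph{Step 2: the weight factorizes along the first route.} Let $f$ satisfy (\ref{fbound}), and put $\phi_a=(1+\sum_kf_a(k)a^k)\mu_a$. We claim that
\begin{equation}\label{factor}
\sum_\omega\pi_x(\omega)w_x^f(\omega)\Lambda_x(\omega)=\sum_yK(x,y)\,\phi_{[x,y)}R_y.
\end{equation}
The constant term of $w_x^f$ contributes $W_x=\sum_yK(x,y)\mu_{[x,y)}R_y$ to the left-hand side. For aligned $j$, write $y=y_{j+1}$. The product of $\pi_x(\omega)$ and the term of index $j$ is
\begin{multline*}
K(x,y)\prod_{i=1}^jf_{y_i}(k_i)\\
\times\Big[2^{-(m-j)}\nu(k_{j+1})\prod_{i=j+2}^mK(y_{i-1},y_i)\nu(k_i)\Big].
\end{multline*}
The bracket is the base law of the rest of an itinerary after arrival at $y$. Summing over that rest leaves
\[
K(x,y)\Big[\prod_{i=1}^j\mu_{[y_{i-1},y_i)}\,f_{y_i}(k_i)\,y_i^{k_i}\Big]\mu_{[y_j,y)}R_y.
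\]
This is to be summed over $y$, over the nonempty subsets $\{y_1,\dots,y_j\}$ of $[x,y)$ listed in route order, and over $k_1,\dots,k_j$. These are exactly the terms obtained by expanding $\phi_{[x,y)}$ and selecting the summand $f_a(k)a^k$ at the nodes $y_1,\dots,y_j$ and the summand $1$ elsewhere. The empty subset gives the constant term. All sums converge absolutely, so (\ref{factor}) follows.

We use (\ref{factor}) twice. Put
\[
\sigma_a=(1+\tau_a)\mu_a,\qquad\bar\sigma_a=\Big(1+\frac{\nu_a}{4B}\Big)\mu_a,
\]
so that $|\sigma_a|\le\bar\sigma_a$ and $\mu_a\le\bar\sigma_a$. For $f_a(k)=d_a\tau(k)$, the left-hand side of (\ref{factor}) is the law of the callers in Algorithm~\ref{alg}. Hence
\begin{equation}\label{viewlaw}
p^{(x)}=\sum_yK(x,y)\,(\mathsf T\sigma_{[x,y)})\,Q_y.
\end{equation}
For $f_a(k)=\nu(k)/(4B)$, the bound (\ref{wbound}) gives $\sum_yK(x,y)\bar\sigma_{[x,y)}R_y\le2W_x$ for every $x$. Combining this with (\ref{restart}), we obtain for every $a$
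\begin{equation}\label{dominate}
\nu_a\sum_{y\ne a}K(a,y)\,\mu_a\bar\sigma_{(a,y)}R_y\le2\nu_aW_a\le4R_a.
\end{equation}

\emph{Step 3: a corrected relay is almost invisible.} Let $\xi_a=\mathsf T\sigma_a-1$. We claim that
\begin{equation}\label{invisible}
|\xi_a|\le\frac{e^{-L}}{2B}\,\mathsf T(\nu_a\mu_a).
\end{equation}
Identify a measure on the powers of $a$ with its generating function in $z$. Then $\mathsf T$ is the substitution $z=1-\alpha+\alpha u$. We have $\mu_a(z)=z/(d_a-(d_a-1)z)$, and so
\[
\big(1+d_a(z^{-1}-1)\big)\mu_a(z)=1.
\]
Subtracting this from $\sigma_a(z)=(1+\tau_a(z))\mu_a(z)$ shows that
\[
\xi_a(u)=d_aF(u)\,(\mathsf T\mu_a)(u),
\]
with $F$ as in (\ref{defF}). The geometric part of (\ref{defnu}) has generating function $\frac{\alpha}{2(1+\alpha-z)}=\frac1{2(2-u)}$. So the $j$-th coefficient of $\mathsf T\nu_a$ is at least $2^{-j-2}$. By Lemma~\ref{extrap},
\[
d_a|F_j|\le512\,\alpha\Delta Le^{-L}\,2^{-j-2}\le\frac{e^{-L}}{2B}(\mathsf T\nu_a)_j.
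\]
Multiplying by the nonnegative series $\mathsf T\mu_a$ proves (\ref{invisible}).

\emph{Step 4: summing the errors.} Telescoping along the route gives
\[
\mathsf T\sigma_{[x,y)}-1=\sum_{a\in[x,y)}\xi_a\,\mathsf T\sigma_{(a,y)}.
\]
Insert this in (\ref{viewlaw}). Then apply (\ref{invisible}) and $|\sigma|\le\bar\sigma$, next (\ref{stopover}), and finally (\ref{dominate}):
\begin{align*}
&\Big|p^{(x)}-\sum_yK(x,y)Q_y\Big|\\
&\le\frac{e^{-L}}{2B}\sum_y\sum_{a\in[x,y)}K(x,y)\,\mathsf T\big(\nu_a\mu_a\bar\sigma_{(a,y)}R_y\big)\\
&\le\frac{e^{-L}}2\sum_aK(x,a)\,\mathsf T\Big(\nu_a\sum_{y\ne a}K(a,y)\mu_a\bar\sigma_{(a,y)}R_y\Big)\\
&\le2e^{-L}\sum_aK(x,a)Q_a.
\end{align*}
In the second inequality we also dropped the condition $a\in[x,y)$ in favor of $y\ne a$, which only adds nonnegative terms. Summing over the words in $S$ gives (\ref{eqred}).

Finally, (\ref{eqred}) for $x$ and $x'$ gives (\ref{eqratio}) with the prefactor $(1+2e^{-L})/(1-2e^{-L})$. For $L\ge3$, its logarithm is at most $4e^{-L}/(1-2e^{-L})\le5e^{-L}$.
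\end{IEEEproof}

\section{Proof of Theorem~\ref{main}}\label{Amain}
\begin{IEEEproof}
The upper bound follows from Lemma~\ref{converse} and $\epsilon\le1$. For the lower bound, take the exponential mechanism
\begin{equation}\label{expmech}
K_\lambda(x,y)=\frac{e^{-\lambda d(x,y)}}{Z_x(\lambda)}.
\end{equation}
If $a\in[x,y)$, then $d(x,y)=d(x,a)+d(a,y)$, and so
\[
\frac{K_\lambda(x,y)}{K_\lambda(x,a)K_\lambda(a,y)}=Z_a(\lambda).
\]
Thus $B=Z(\lambda)$ is a stopover bound. By the triangle inequality,
\begin{equation}\label{expratio}
\frac{K_\lambda(x,y)}{K_\lambda(x',y)}\le e^{\lambda d(x,x')}\frac{Z_{x'}(\lambda)}{Z_x(\lambda)}\le e^{2\lambda d(x,x')}.
\end{equation}
Choose $\lambda=\epsilon/(3r)$ and $L=\lceil\ln(16/\epsilon)\rceil\ge3$. Then $\alpha_0$ is the left-hand side of (\ref{eqmain}). For $\alpha\le\alpha_0$ and $d(x,x')\le r$, the privacy loss in (\ref{eqratio}) is at most $2\epsilon/3+5\epsilon/16<\epsilon$.
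\end{IEEEproof}

\section{Proof of Corollary~\ref{poly} and of Table~\ref{tab}}\label{Apoly}
\begin{IEEEproof}
The upper bound in (\ref{growth}) extends to all $t\ge1$. So for $0<\lambda\le1$,
\[
Z_x(\lambda)=\int_0^\infty\lambda e^{-\lambda t}|N_t(x)|\,dt=O(\lambda^{-s}).
\]
For $1/D_G\le\lambda\le1$, we also have
\[
Z_x(\lambda)\ge e^{-1}|N_{1/\lambda}(x)|\ge(b_1/e)\lambda^{-s}.
\]
These two estimates and Theorem~\ref{main} give (\ref{polyalpha}). Its left inequality does not use the condition $r/\epsilon\le D_G$.

For the upper bound in (\ref{polyeps}), let $\epsilon=C(\alpha\ln(1/\alpha))^{1/s}$ with $C\ge1$. If $\alpha$ is small enough, then $\epsilon\le1$ and $\ln(16/\epsilon)\le2\ln(1/\alpha)$. The left-hand side of (\ref{eqmain}) with $r=1$ is then at least a constant times $C^s\alpha$, which exceeds $\alpha$ for large $C$.

For the lower bound, consider an $(\epsilon,1)$-private protocol. We may assume that $\epsilon\le1$. Apply Lemma~\ref{converse} with $\epsilon'=\max\{\epsilon,1/D_G\}$ to get $\epsilon'\ge(b_1\alpha/e)^{1/s}$. Since $n\le b_2D_G^s$, this exceeds $1/D_G$ when $\alpha n>eb_2/b_1$. In that case $\epsilon=\epsilon'$, which proves (\ref{polyeps}).

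It remains to treat private gossip. Let $q=1-\alpha$. As in \cite{jin}, let $P(x'\to x)$ be the probability that the walk from $x'$ reaches $x$ before any call is detected. It equals $\mathbb E_{x'}[q^{H_x}]$, where $H_x$ is the hitting time of $x$. By the Markov property, $p^{(x')}(S)\ge P(x'\to x)p^{(x)}(S)$, with equality when $S$ is the event that the view begins with $x$.

On the torus, $P(x'\to x)$ takes the same value $P$ on all adjacent pairs, so the level is exactly $-\ln P$. Let $g=\sum_{t\ge0}q^t\Pr_x[X_t=x]$, where $X_t$ is the walk. Decomposing at the first return gives $g=1/(1-qP)$, and hence
\[
-\ln P=-\ln(1-1/g)+\ln(1-\alpha).
\]
As $n\to\infty$, $g$ converges to the same sum for the walk on $\mathbb Z^s$. There the return probability at time $2t$ is $\Theta(t^{-s/2})$ \cite{lawler}. So, as $\alpha\to0$, this sum is $\Theta(\alpha^{-1/2})$ for $s=1$ and $\Theta(\ln(1/\alpha))$ for $s=2$, and it tends to a limit in $(1,\infty)$ for $s\ge3$. In all three cases $-\ln P=\Theta(1/g)$.
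\end{IEEEproof}

\section{Proof of Theorem~\ref{limit}}\label{Alimit}
\begin{IEEEproof}
We omit the argument $\mathcal G$, and call $\lambda$ \emph{admissible} if it has the property in Definition~\ref{release}.

\emph{Step 1: $\lambda^*\le\epsilon^*$.} Let $\epsilon>\epsilon^*$. For some $\alpha>0$, every $G\in\mathcal G$ has an $(\epsilon,1)$-private protocol. Let $Y$ be the first node of the view, or a fixed node of $G$ if the view is empty. Let $K(x,\cdot)$ be the law of $Y$ under source $x$. The first condition in (\ref{eqrelease}) holds with $\lambda=\epsilon$. Informing a node at distance $t$ takes at least $t$ calls. So $d(x,Y)\ge t$ implies that the first $t$ calls were made and missed, which has probability at most $(1-\alpha)^t$. The second condition therefore holds with $b=1/\alpha$.

\emph{Step 2: $h\le\lambda^*\le2h$.} Let $\lambda$ be admissible, with $K$ and $b>0$ as in (\ref{eqrelease}). Then $K(x,N_{2b}(x))\ge1/2$ for every $x$. Hence, for every node $o$,
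\begin{align*}
\tfrac12Z_o(\lambda)&\le\sum_xK(o,N_{2b}(x))\\
&=\sum_yK(o,y)|N_{2b}(y)|\le v(2b).
\end{align*}
So $Z(\lambda)\le\bar Z:=2v(2b)$ throughout $\mathcal G$. This gives $v(t)\le\bar Ze^{\lambda t}$, and thus $h\le\lambda$.

Conversely, let $\lambda>h$. The mean distance under (\ref{expmech}) is at most $\sum_tt\,v(t)e^{-\lambda t}<\infty$. By (\ref{expratio}), $2\lambda$ is admissible.

\emph{Step 3: $\epsilon^*\le\lambda^*$.} Let $\lambda$ be admissible, with $K,b,\bar Z$ as above. The matrix $K$ need not have a uniform stopover bound, so we modify it. For $A>1$ put
\[
\tilde K(x,y)=\min\{K(x,y),Ae^{-\lambda d(x,y)}\}+A^{-1}e^{-\lambda d(x,y)}.
\]
Minima and sums preserve the first condition in (\ref{eqrelease}), so $\tilde K$ satisfies it. The minimum equals $K(x,y)$ whenever $d(x,y)\le(\ln A)/\lambda$. Hence every row sum of $\tilde K$ lies in
\[
[\,1-\lambda b/\ln A,\ 1+\bar Z/A\,].
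\]
Fix $\eta\in(0,\ln2)$. Choose $A$, independently of $G$, so that this interval lies in $[e^{-\eta},e^\eta]$. Let $K'$ be $\tilde K$ with normalized rows. Then $K'(x,y)\le e^{\lambda+2\eta}K'(x',y)$ for adjacent $x,x'$, and
\[
(2A)^{-1}e^{-\lambda d(x,y)}\le K'(x,y)\le4Ae^{-\lambda d(x,y)}.
\]
So $16A^3$ is a stopover bound for $K'$ on every $G\in\mathcal G$. By Theorem~\ref{reduction} and the common degree bound, for each $L\ge3$ there is $\alpha>0$ with
\[
\sup_{G\in\mathcal G}\epsilon_1^*(G,\alpha)\le\lambda+2\eta+5e^{-L}.
\]
Letting $L\to\infty$ and $\eta\to0$ gives $\epsilon^*\le\lambda$.

\emph{Step 4: items 1 and 2.} Let $\lambda>h$. On a vertex-transitive network, $Z_x(\lambda)$ does not depend on $x$. By (\ref{expratio}), $\lambda$ itself is then admissible, which proves item~1.

In item~2, $v(t)$ is the size of a ball in the $\Delta$-regular tree, so $h=\ln(\Delta-1)$. The spheres of $G$ are no larger than those of the tree, and have the same size at radii below half the girth. So $Z_x(\lambda)$ converges, uniformly in $x$, to its finite value on the tree. Given $\eta>0$, the ratio (\ref{expratio}) for adjacent nodes is thus at most $e^{\lambda+\eta}$ on all but finitely many networks of the sequence. On the remaining ones, use the uniform matrix. Hence $\lambda+\eta$ is admissible.

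\emph{Step 5: item 3.} Take a sequence of connected $\Delta$-regular graphs with $\Delta\ge3$ and girth tending to infinity. Such sequences exist \cite{wormald}. Subdivide every edge once. The resulting family has $h=\frac12\ln(\Delta-1)$. Let $\lambda$ be admissible with bound $b$, fix an integer $t\ge2$, and take a member of girth greater than $2t+2$.

For an original edge $xx'$ with midpoint $o$, let $Y(x,x')$ be the set of nodes within distance $t$ of $x$ whose shortest path from $x$ contains $o$. For fixed $x$, these $\Delta$ sets are disjoint. Also, $Y(x,x')\cup Y(x',x)$ contains $N_{t-1}(o)$. Therefore
\begin{align*}
1-b/t&\le K(o,N_{t-1}(o))\\
&\le e^\lambda\big[K(x,Y(x,x'))+K(x',Y(x',x))\big].
\end{align*}
By disjointness, the bracket has average at most $2/\Delta$ over the original edges. Letting $t\to\infty$ gives $\lambda\ge\ln(\Delta/2)$. So $\epsilon^*/h\ge2\ln(\Delta/2)/\ln(\Delta-1)$, which tends to $2$ as $\Delta\to\infty$.
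\end{IEEEproof}

\section{Proof of Theorem~\ref{speed}}\label{Aspeed}
\begin{IEEEproof}
By (\ref{stopover}), for every $x$,
\[
\sum_yK(x,y)d(x,y)=\sum_y\sum_{a\in[x,y)}K(x,y)\le B.
\]
Under the base law, each leg therefore needs at most $\Delta B\le L/(1024\alpha_0)$ relay calls in expectation. The mean of $\nu$ is at most
\[
\frac M2+\frac1{2\alpha_0}\le\frac{33L}{64\alpha_0}.
\]
The number of legs has mean $2$ and is independent of the chain of waypoints and dummy counts. Since $w_x<2$, passing from $\pi_x$ to $\pi_xw_x$ at most doubles the expectation of a nonnegative quantity. The expected number of calls before the final phase is thus at most
\[
4\Big(\frac1{1024}+\frac{33}{64}\Big)\frac L{\alpha_0}\le\frac{3L}{\alpha_0}.
\]
Each of these calls waits for one tick of the token holder's clock, which takes mean time one, independently of the itinerary and the receivers. The final phase takes expected time at most $T_G$. The last statement follows by substituting $B=Z(\epsilon/(3r))$ and $L=\lceil\ln(16/\epsilon)\rceil$.
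\end{IEEEproof}

\end{document}
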